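# Keeping Time without a Clock: Limits of Symbolic Controllers for Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Networked Control System (NCS) closes its feedback loop through a shared network with uncertain delays. In the model of Borri, Pola and Di Benedetto, the specification advances with the sampling clock, while the controller receives only quantized states and must infer time from them. In this paper we determine what this inference costs. We consider analytic plants with finitely many inputs, delays ranging over a non-degenerate interval, and periodic specifications that no constant state satisfies and that can be met only with strongly accessible sets of inputs. We first prove that, if the quantization step $\mu\le1$ exceeds a fixed multiple of the sampling time $\tau$, every controller can be made to fail within time $O(1/\mu)$, whatever its memory. We then show that this is tight for small delays, under a barrier-function condition with non-vanishing velocities. In that case the largest usable step over a horizon $H$ is $\Theta(\max\{\tau,1/H\})$, tracking forever needs bandwidth $\Theta(\log(1/\tau))$, and a one-bit time stamp removes both requirements. For independent, uniformly distributed real delays, every $M$-symbol encoder of the current state leads to failure in expected time polynomial in $M$. The results are applied to linear plants and to the remote control of a car-like robot.

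## 1 Introduction

Networked Control Systems (NCS) are increasingly asked to do more than remain stable. A vehicle may have to follow a route on schedule, although its measurements are quantized and its commands arrive after an unpredictable delay. Symbolic methods address such tasks by solving a game on a finite model of the loop.

Borri, Pola and Di Benedetto [1] developed this approach for nonlinear plants and specifications given as transition systems. Their symbolic models can be made arbitrarily accurate. Their theorems concern the correctness of the synthesized controller and do not say when it is non-empty. One may therefore ask which specifications a better abstraction or a larger controller could enforce in the same architecture.

The answer depends on a particular feature of [1]. The specification takes one transition per sampling interval, but the controller takes one transition per received packet, and packets carry no time stamps. The only evidence of elapsed time is the motion of the plant.

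Earlier work treats timing in several ways:

- (i) The symbolic models of [2] assume synchronized clocks and run the controller at every sampling instant.
- (ii) Sufficient conditions for approximate tracking under variable sampling and delays are given in [3].
- (iii) Limits on stabilization under bounded clock offsets are obtained in [4], and with quantization in [5].
- (iv) Data-rate theorems [6] relate bandwidth to the instability of the plant, and [7] measures the information about the state that is carried by timing.
- (v) Limits on synchronizing clocks by exchanging messages are proved in [8, 9].

To our knowledge, no earlier result bounds how well a controller can recover time from the plant that it controls.

Our contributions hold for analytic plants and for periodic specifications that require motion and satisfy an accessibility condition, (A.1) and (A.2) below.

– *A lower bound for all controllers.* Unless the quantization step is of the order of $\tau$, the network can shift the clock, unobserved, at a rate proportional to the step. Consequently, with any fixed bandwidth and any jitter in the waiting times, the design problem of [1] for such a periodic reference has no solution once the sampling is fast enough.

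– *Matching controllers.* For small delays and under a barrier condition (A.3), finite Moore machines attain the bound up to constant factors. With one time-stamp bit, the step and the number of states can be independent of $\tau$.

– *Random delays and general encoders.* For independent uniform real delays, an expected running time $H$ requires $\Omega(\log H)$ bits per packet, however the current state is encoded.

The assumptions hold for the stable plant $\dot x=-x+u$ tracking a sinusoid, so the obstruction does not come from instability. For the robot of [1], (A.2) follows from (A.1).

The proofs borrow several ideas. Indistinguishable time-shifted executions go back to [8]. The full rank of the switching-time map is classical [10, 11, 12], and it was used in [13, 14] to obtain densities for randomly switched systems. Here the switching is chosen by an arbitrary controller, and the shifted executions must give exactly the same measurements with all switching times on the sampling lattice.

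Section 2 fixes notation and Section 3 describes the model. Section 4 proves the lower bound and Section 5 the matching results. Section 6 treats random delays, Section 7 gives applications and Section 8 concludes. Two auxiliary facts are collected in the Appendix.

## 2 Notation and preliminary definitions

*Notation.* We write $\|\cdot\|$ for the infinity norm, $\operatorname{vol}$ for Lebesgue measure, and $A^\rho$ for the closed $\rho$-neighborhood of a set $A$. The uniform quantizer of step $\mu$ is $[x]_\mu=\mu\lfloor x/\mu\rfloor$, taken componentwise. For a curve $r$ we set $\operatorname{diam}r=\sup_{t,t'}\|r(t)-r(t')\|$.

*Preliminary definitions.* Let $\{f_u\}_{u\in\mathbf U}$ be a finite family of real analytic, forward complete vector fields on $\mathbb R^n$, with flows $\Phi_u^t$. A set $U'\subseteq\mathbf U$ is *strongly accessible at $x$* if the Lie algebra generated by the fields $F_u=(f_u,1)$, $u\in U'$, spans $\mathbb R^{n+1}$ at $(x,0)$.

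For a word $\mathbf u\in\mathbf U^m$ and hold times $\mathbf h\in[0,\infty[^m$, define
$$E_{\mathbf u}(x,\mathbf h)=\Big(\Phi^{h_m}_{u_m}\circ\dots\circ\Phi^{h_1}_{u_1}(x),\ \sum_i h_i\Big),\qquad J_{\mathbf u}=\det\big(\partial_{\mathbf h}E_{\mathbf u}\,(\partial_{\mathbf h}E_{\mathbf u})^{\top}\big).$$
Thus $J_{\mathbf u}>0$ means that the final state and the elapsed time can be varied independently.

The pair $(x,\mathbf u)$ is *regular* if $J_{\mathbf u}(x,\cdot)$ is not identically zero, and *singular* otherwise. For a regular pair, analyticity gives $J_{\mathbf u}(x,\mathbf h)>0$ for almost every $\mathbf h$. Inserting letters into a word preserves regularity, since the new letters can be given hold time zero.

## 3 Networked Control Systems and Control Problem

We use the model of [1], with iterations numbered from $0$.

**Plant.** The plant is $\dot x=f_u(x)$, $u\in\mathbf U$, with fields as in Section 2.

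**Sensor, quantizer and holder.** Iteration $k$ starts at time $t_k$, with $t_0=0$. The sensor sends $w_k=q(x_k)$, where $x_k=x(t_k)$ and $q=[\cdot]_\mu$ unless stated otherwise. The input $u_k$ is held on $[t_k,t_{k+1}[$, where
$$t_{k+1}=t_k+h_k,\qquad h_k=\tau\lceil\Delta_k/\tau\rceil,\qquad \Delta_k\in[\Delta_{\min},\Delta_{\max}].$$
The delays are arbitrary in this interval. In particular, every multiple of $\tau$ in it is a possible hold time.

**Network.** In [1] the delay bounds depend on the quantizer:
$$\Delta_{\min}=D_{\min}+\frac{N_{\rm bit}(\mu)}{B_{\max}},\qquad \Delta_{\max}=(1+N_{\rm pd})\Big(D_{\max}+\frac{N_{\rm bit}(\mu)}{B_{\min}}\Big).\tag{1}$$
Here $B_{\min}\le B_{\max}$ bound the bandwidth and $N_{\rm pd}$ bounds successive dropouts. The terms $D_{\min},D_{\max}$ collect waiting, delivery and computation times. The number $N_{\rm bit}(\mu)$ counts the bits that encode one input and one grid cell of a fixed bounded region with non-empty interior. Hence $N_{\rm bit}(\mu)=\Theta(\log(1/\mu))$ as $\mu\to0$. We treat the delay interval as given until Corollary 2.

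**Controller.** In [1], $u_0$ is given and $u_{k+1}$ is the output of a finite Moore machine after it reads $w_k$. Our positive results use such machines. Our lower bounds hold for all *causal controllers* $u_k=g_k(w_0,\dots,w_k)$, with arbitrary maps $g_k$. A machine must answer every measurement that can occur, so a non-deterministic machine gives a causal controller once its choices are fixed.

**Problem 1** ([1]). Given a finite transition system $Q$ with states in $\mathbb R^n$ and $\varepsilon>0$, find $\mu$, a non-empty set of initial states and a Moore machine with the following property. Every closed-loop trajectory admits a run $\{x_Q^s\}$ of $Q$ such that $\|x(s\tau)-x_Q^s\|\le\varepsilon$ for all $s\in\mathbb N_0$.

A *timetable* is a closed set $\mathcal K\subseteq\mathbb R^n\times\mathbb R$ that is $T$-periodic in time and has bounded projection on $\mathbb R^n$. Its sections are $\mathcal K(t)=\{x:(x,t)\in\mathcal K\}$. A trajectory *keeps* $\mathcal K$ as long as $(x(t),t)\in\mathcal K$. The lower bounds use two assumptions.

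(A.1) No point belongs to all sections of $\mathcal K$.

(A.2) If a trajectory that starts at some $(x,t)$, with piecewise constant input in $U'\subseteq\mathbf U$, keeps $\mathcal K$ forever, then $U'$ is strongly accessible at $x$.

Assumption (A.2) excludes plants that keep time by themselves, such as an undamped oscillator following its own orbit.

The main example is the tube $\mathcal K_{r,\varepsilon}=\{(x,t):\|x-r(t)\|\le\varepsilon\}$ around a continuous $T$-periodic reference $r$. It satisfies (A.1) exactly when $2\varepsilon<\operatorname{diam}r$.

For $T/\tau\in\mathbb N$, let $Q_\tau$ be a cycle of $T/\tau$ distinct states whose $s$-th state is within $\tau$ of $r(s\tau)$, with initial state $s=0$. A solution of Problem 1 for $Q_\tau$ keeps $\mathcal K_{r,\varepsilon}^{\,\tau}$ at all sampling instants. Conversely, if $\tau\le\varepsilon/2$, a machine that keeps $\mathcal K_{r,\varepsilon/2}$ forever solves Problem 1.

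## 4 Lower Bounds for NCS

In this section we assume (A.1) and (A.2), and fix an interval $I=[a,b]$ with $0<a<b$. We first show that keeping the timetable forces regular input words of bounded length. A pair $(x,\mathbf u)$ is *realized in* a set if some trajectory from $x$, with some initial time, word $\mathbf u$ and hold times in $I$, stays in that set.

**Lemma 1.** There exist $L\in\mathbb N$ and $\rho>0$ such that:

1. no point belongs to all sections of $\mathcal K^{2\rho}$;
2. the set $\mathcal P\subseteq\mathbb R^n\times\mathbf U^L$ of pairs realized in $\mathcal K^{2\rho}$ is compact and contains only regular pairs.

*Proof.* Property 1 holds for all small $\rho$, since otherwise a limit point would contradict (A.1). The set $\mathcal P$ is compact because initial times may be taken in $[0,T]$. It remains to find $i$ such that all pairs of length $i$ realized in $\mathcal K^{1/i}$ are regular. We can then take $L=i$ and $2\rho\le1/i$.

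Suppose that for every $i$ a singular pair of length $i$ is realized in $\mathcal K^{1/i}$. Along a diagonal subsequence, the initial state, the initial time, each letter and each hold time converge. The limit is a trajectory from some $x_0$, with an infinite word $u_0u_1\cdots$, that keeps $\mathcal K$ forever. Prefixes of singular pairs are singular and $J_{\mathbf u}$ is continuous. Hence every prefix of this word is singular at $x_0$.

Let $U'$ be the set of letters that occur infinitely often, and choose $k$ such that only these occur from position $k$ on. By (A.2), $U'$ is strongly accessible at $x_k$. Lemma 3 in the Appendix gives a word $\mathbf a$ over $U'$ such that $(x_k,\mathbf a)$ is regular. Then $(x_0,u_0\cdots u_{k-1}\mathbf a)$ is regular. A sufficiently long prefix of the infinite word is obtained from this word by inserting letters, so it is regular too. This is a contradiction. ∎

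Fix a box $\Omega\subseteq\mathbb R^n$ containing all states reachable from those in $\mathcal P$ by at most $L$ holds with durations in $I$. The next lemma is a uniform version of the change-of-variables argument in [13].

**Lemma 2.** For every $p>0$ there exist $\sigma,\gamma>0$ with the following property. Let $(x,\mathbf u)\in\mathcal P$, let $Z\subseteq\mathbb R^{n+1}$ be a Borel set with $\operatorname{vol}(Z\cap(\Omega\times[0,Lb]))\le\gamma$, and let $\mathbf h$ be uniform on $I^L$. Then
$$\Pr\big(J_{\mathbf u}(x,\mathbf h)\le2\sigma\ \text{ or }\ E_{\mathbf u}(x,\mathbf h)\in Z\big)\le p.$$

*Proof.* Suppose that $(x^i,\mathbf u)\to(x,\mathbf u)$ in $\mathcal P$ and $\sigma_i\to0$. Since the limit pair is regular, the indicator of $J_{\mathbf u}(x^i,\mathbf h)\le2\sigma_i$ tends to zero for almost every $\mathbf h$. Dominated convergence and compactness therefore give $\sigma$ such that $\Pr(J_{\mathbf u}\le2\sigma)\le p/2$ throughout $\mathcal P$.

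Consider a point of the compact set $\{J_{\mathbf u}\ge2\sigma\}\subseteq\mathcal P\times I^L$. Choose $n+1$ independent columns of $\partial_{\mathbf h}E_{\mathbf u}$ there, and let $\mathbf h''$ be the remaining coordinates of $\mathbf h$. On a neighborhood of the point, the map $(x,\mathbf h)\mapsto(x,E_{\mathbf u}(x,\mathbf h),\mathbf h'')$ is injective and its Jacobian determinant is bounded away from zero. Finitely many such neighborhoods cover the set.

Changing variables in each of them, with $x$ fixed, bounds $\Pr(J_{\mathbf u}\ge2\sigma,\ E_{\mathbf u}\in Z)$ by a constant times $\gamma$. The constant is independent of the pair and of $Z$. Choose $\gamma$ so that this bound is at most $p/2$. ∎

**Theorem 1.** Assume (A.1), (A.2) and $I\subseteq[\Delta_{\min},\Delta_{\max}]$. There exist $\rho,c,C>0$, depending only on the plant, $\mathcal K$ and $I$, with the following property. Let $q$ be either

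- the uniform quantizer of step $\mu$, with $\nu=\min\{\mu,1\}$, or
- a quantizer with $M$ convex cells, with $\nu=1/M$.

If $\tau\le c\nu$, then for every causal controller and every initial state there exist delays in $I$ and a sampling instant $t\le C/\nu$ such that $(x(t),t)\notin\mathcal K^\rho$.

*Proof.* We select one run that stays away from the cell boundaries. We then build runs with the same measurements that end near the same state, at times covering a whole period.

*Step 1: constants.* Take $L,\rho,\mathcal P$ from Lemma 1, and take $\sigma,\gamma$ from Lemma 2 with $p=\frac12(8L|\mathbf U|)^{-L}$. Let $Y_\ell$ be the open set of points $x$ such that $q$ is not constant on the open ball of radius $\ell$ around $x$. Then
$$\operatorname{vol}(Y_\ell\cap\Omega)\le C_0\,\ell/\nu\qquad(0<\ell\le1),\tag{2}$$
where $C_0$ depends only on $\Omega$.

For the uniform quantizer, (2) holds because $O(1/\nu)$ grid hyperplanes pass within distance $1$ of $\Omega$. For convex cells, each $x\in Y_\ell$ has a vector $e\in\{-1,1\}^n$ such that $x+\ell e$ is outside the cell of $x$. For a fixed cell and a fixed $e$, these points occupy length $O(\ell)$ on each line parallel to $e$. Fubini's theorem gives (2).

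Set $\ell=c_0\nu$, where $c_0\le1$ and $C_0c_0Lb\le\gamma$. Lemma 2 then applies to $Z=Y_\ell\times\mathbb R$.

Choose $\Lambda\ge1$ such that, for words of length at most $L$, states in $\Omega^1$ and hold times in $I$, the maps $E_{\mathbf u}$ and $J_{\mathbf u}$ are $\Lambda$-Lipschitz and the first-order Taylor remainder of $E_{\mathbf u}$ is at most $\Lambda$ times the squared increment. By compactness there is $R$ such that $\partial_{\mathbf h}E_{\mathbf u}$ has a right inverse of norm at most $R$ wherever $J_{\mathbf u}\ge\sigma$ in $\mathcal P\times I^L$.

Put $\Gamma=(\Lambda+2)R+1$ and $\delta=c_1\nu$, with $c_1$ so small that
$$\Lambda\Gamma^2\delta\le\tfrac12,\qquad\Lambda\Gamma\delta<\tfrac\ell2,\qquad\Gamma\delta\le\tfrac{b-a}4,\qquad\delta\le\rho.\tag{3}$$
Choose $c$ so that $\tau\le c\nu$ implies $\Lambda\tau\le\min\{\sigma,\delta/2\}$, and so that trajectories starting in $\mathcal K^\rho$ remain in $\mathcal K^{2\rho}$ for time $\tau$. Finally let $m=\lceil T/\delta\rceil$, and choose $C$ such that $(m+1)Lb\le C/\nu$. None of $c_0,c_1,c,C$ depends on $\nu$.

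Suppose that the conclusion fails for some controller and initial state. Then every run with hold times in $I\cap\tau\mathbb Z$ stays in $\mathcal K^{2\rho}$ during its first $(m+1)L$ iterations. Any $L$ consecutive iterations among these give a pair in $\mathcal P$.

*Step 2: the reference run.* Let $I_\tau$ be the set of multiples of $\tau$ in the middle half of $I$. Call $\mathbf h\in I_\tau^L$ *bad* for $(x,\mathbf u)\in\mathcal P$ if $J_{\mathbf u}(x,\mathbf h)\le\sigma$ or the final state lies in $Y_{\ell/2}$.

If $\mathbf h$ is bad, the whole cube $\mathbf h+[0,\tau[^L$ lies in the event of Lemma 2, because $\Lambda\tau\le\min\{\sigma,\ell/2\}$. As $\mathbf h$ ranges over $I_\tau^L$, these cubes tile a subcube of $I^L$ with side at least $(b-a)/4$. Hence the fraction of bad vectors is at most $4^Lp$.

Run the closed loop with independent hold times uniform on $I_\tau$. For $k\ge L$, let $G_k$ be the event that $(x_{k-L},u_{k-L}\cdots u_{k-1})\in\mathcal P$ and $(h_{k-L},\dots,h_{k-1})$ is bad for this pair. Given $h_0,\dots,h_{k-L-1}$, the state $x_{k-L}$ is fixed. The word may depend on the later hold times, so we take a union bound over all words:
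$$\Pr(G_k\mid h_0,\dots,h_{k-L-1})\le|\mathbf U|^L4^Lp<(2L)^{-L}.$$
By Lemma 4 in the Appendix, some run avoids every $G_k$. Fix this run and write $z_k=(x_k,t_k)$. For $L\le k\le(m+1)L$, we have $J_{\mathbf u}>\sigma$ on the $L$ iterations preceding $t_k$, and $q$ is constant on the open ball of radius $\ell/2$ around $x_k$.

*Step 3: the shifted runs.* Fix $d\in[0,T]$. We construct a trajectory $z_k'=(x_k',t_k')$ with the same initial state and the same inputs, such that
$$e_j:=z'_{jL}-z_{jL}-\big(0,(j-1)d/m\big)\quad\text{satisfies}\quad\|e_j\|\le\delta,\qquad1\le j\le m+1.\tag{4}$$
The first $L$ hold times are left unchanged, so $e_1=0$.

Suppose that $j\le m$ and that $e_j=(\xi,\theta)$ satisfies (4). Let $x=x_{jL}$, and let $\mathbf u,\mathbf h$ be the next $L$ inputs and hold times of the reference run. Using hold times $\mathbf h+\eta$ gives
$$e_{j+1}=E_{\mathbf u}(x+\xi,\mathbf h+\eta)-E_{\mathbf u}(x,\mathbf h)+(0,\theta-d/m).$$
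Since $d/m\le\delta$, the linear equation
$$\partial_{\mathbf h}E_{\mathbf u}(x,\mathbf h)\,\eta^*=-\partial_xE_{\mathbf u}(x,\mathbf h)\,\xi-(0,\theta-d/m)$$
has a solution with $\|\eta^*\|\le(\Lambda+2)R\delta$.

Take $\eta=[\eta^*]_\tau$. Then $\|\eta\|\le\Gamma\delta$, so by (3) the new hold times lie in $I\cap\tau\mathbb Z$. Only the rounding error and the Taylor remainder are left, and
$$\|e_{j+1}\|\le\Lambda\tau+\Lambda\Gamma^2\delta^2\le\delta.$$
This proves (4). Note that each block cancels the error of the preceding one, so rounding errors do not accumulate.

Within each block, $\|x_k'-x_k\|\le\Lambda\Gamma\delta<\ell/2$, and hence $q(x_k')=q(x_k)$. By induction the controller produces the inputs that we used. The constructed trajectory is therefore a run of the closed loop.

*Step 4: conclusion.* Let $k=(m+1)L$. By supposition $z_k'\in\mathcal K^\rho$, so (4) gives $(x_k,t_k+d)\in\mathcal K^{2\rho}$. The reference run does not depend on $d\in[0,T]$. Thus $x_k$ belongs to every section of $\mathcal K^{2\rho}$, contradicting Lemma 1. ∎

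An imperfect local clock does not avoid this bound. Suppose that the controller also receives each past hold time, with an adversarial error of at most $\nu$. Give it exact readings in Step 2, and the same readings in Step 3. This is allowed because $\|\eta\|\le\Gamma\delta<\nu$, and the rest of the proof is unchanged.

## 5 Symbolic Control Design at the Optimal Resolution

We now give controllers that match Theorem 1. The following assumption ensures that the timetable can be kept when time is known approximately, using inputs under which the plant moves.

(A.3) There exist $\mathbf U_0\subseteq\mathbf U$, a state $x_0$ and a $C^1$ function $V(x,t)$, $T$-periodic in $t$, such that:

- $V(x_0,0)<1$ and $\mathcal S:=\{V\le1\}\subseteq\mathcal K$;
- $f_u(x)\ne0$ for all $(x,t)\in\mathcal S$ and $u\in\mathbf U_0$;
- wherever $V=1$, some $u\in\mathbf U_0$ gives $\dot V_u:=\partial_tV+\partial_xV\,f_u<0$.

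**Theorem 2.** Assume (A.3). There exist $\bar h,c'>0$ such that, whenever $\Delta_{\min}>0$, $\Delta_{\max}+\tau\le\bar h$ and $T/\tau\in\mathbb N$, a finite Moore machine keeps $\mathcal K$ from $x_0$, for all delays:

a) forever, if $\mu\le c'\tau$;

b) on $[0,c'\Delta_{\min}/\mu]$, if $\mu\le c'$;

c) forever, if $\mu\le c'$ and each measurement carries a suitable one-bit time stamp. In this case the number of states is independent of $\tau$ and $\mu$.

*Proof.* We begin with a standard sample-and-hold argument (compare [16]). The open sets $\{\dot V_u<0\}$, $u\in\mathbf U_0$, cover $\{V=1\}$, which is compact modulo $T$. The Lebesgue number lemma gives $\beta\in\,]0,1]$ and a $T$-periodic map $\kappa:\mathbb R^{n+1}\to\mathbf U_0$ such that
$$V(z)=1,\quad\|z-\hat z\|\le\beta\quad\Longrightarrow\quad\dot V_{\kappa(\hat z)}(z)<0.$$
Decrease $\beta$ so that $V<1$ within distance $\beta$ of $(x_0,0)$. Let $\bar v\ge1$ bound $\|F_u\|$ on $\mathcal S$ for all $u\in\mathbf U$, and take $\bar h\le\beta/(4\bar v)$.

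The machine maintains an estimate $\hat t_k$ and outputs $u_{k+1}=\kappa(w_k,\hat t_k)$. Suppose that $V$ first reaches $1$ at time $t^*$. Then $t^*>t_1$, so $t^*\in\,]t_{k+1},t_{k+2}]$ for some $k\ge0$. The point $(x(t^*),t^*)$ is within $2\bar v\bar h\le\beta/2$ of $(x_k,t_k)$. If
$$\mu\le\beta/2\qquad\text{and}\qquad|\hat t_k-t_k|\le\beta/2,\tag{5}$$
then $V$ has a negative left derivative at $t^*$, which is impossible. It suffices to establish (5) while the trajectory remains in $\mathcal S$.

Let $\alpha>0$ be the minimum of $\|f_u\|$ on $\mathcal S$ over $u\in\mathbf U_0$. Decrease $\bar h$ so that $\|f_u(\Phi_u^hx)-f_u(x)\|\le\alpha/2$ for these $u$, for $x$ in the projection of $\mathcal S$, and for $h\le\bar h$. Integration gives
$$\|\Phi^h_ux-\Phi^{h'}_ux\|\ge\tfrac\alpha2|h-h'|,\qquad h,h'\in[0,\bar h].$$
Let $\Lambda'$ be a common Lipschitz constant of these flow maps on the unit neighborhood of that projection.

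Set $\hat t_0=\hat t_1=0$. For $k\ge1$, let $\hat h_k\in[0,\bar h]\cap\tau\mathbb Z$ minimize $\|\Phi_{u_k}^h(w_k)-w_{k+1}\|$, and set $\hat t_{k+1}=\hat t_k+\hat h_k$. The true hold time gives a value of at most $(\Lambda'+1)\mu$. Hence $\|\Phi^{\hat h_k}_{u_k}(x_k)-x_{k+1}\|\le2(\Lambda'+1)\mu$, and
$$|\hat h_k-h_k|\le C_1\mu,\qquad C_1=4(\Lambda'+1)/\alpha.$$
The machine stores $w_k$, $u_k$ and $\hat t_k$ modulo $T$, which take finitely many values while the trajectory is in $\mathcal S$. Other measurements are answered arbitrarily. Put $c'=\min\{\beta/2,\beta/(4C_1)\}$.

In case a), $C_1\mu<\tau$, so $\hat h_k=h_k$. The only timing error is $h_0\le\beta/4$.

In case b), the horizon contains at most $c'/\mu$ complete iterations. The timing error is at most $h_0+C_1c'\le\beta/2$.

For c), let $T_0=T/\lceil2T/\beta\rceil$ and require also $\bar h\le T_0$. The stamp is the parity of $\lfloor t_k/T_0\rfloor$. This integer increases by $0$ or $1$ at each iteration, so the stamps determine it. Then $\hat t_k=T_0\lfloor t_k/T_0\rfloor$ satisfies (5). The machine stores only the last stamp, $\hat t_k$ modulo $T$, and its output. ∎

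**Corollary 1.** Assume (A.1)–(A.3) and fix $0<\Delta_{\min}<\Delta_{\max}<\bar h$. Let $\mu^*(H,\tau)$ be the supremum of the steps $\mu\le1$ for which some controller, from some initial state, keeps $\mathcal K$ on $[0,H]$ for all delays. Then
$$\mu^*(H,\tau)=\Theta\big(\max\{\tau,1/H\}\big),$$
uniformly over $1\le H\le\infty$ and all sufficiently small $\tau$ with $T/\tau\in\mathbb N$. This holds both for Moore machines and for causal controllers.

*Proof.* By Theorem 1, a usable step satisfies $\mu<\tau/c$ or $\mu<C/H$. By Theorem 2, the steps $c'\tau$ and, for finite $H$, $c'\Delta_{\min}/H$ are usable. ∎

We now return to Problem 1, in which a finer quantizer also lengthens the delay.

**Corollary 2.** Let $\mathcal K_{r,\varepsilon}$ satisfy (A.1) and (A.2). Let the delays obey (1) with $D_{\min}<D_{\max}$, all network parameters except the bandwidths being fixed. There exist $c_2,C_2>0$ such that, for all sufficiently small $\tau$ with $T/\tau\in\mathbb N$:

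a) Problem 1 for $Q_\tau$ and $\varepsilon$ has no solution if $B_{\max}<c_2\log(1/\tau)$;

b) it has a solution if $B_{\min}\ge C_2\log(1/\tau)$, provided that $\mathcal K_{r,\varepsilon/2}$ satisfies (A.3) and $(1+N_{\rm pd})D_{\max}<\bar h$.

*Proof.* a) Let $L_0,\rho_0$ be the constants of Lemma 1 for $I=[1,2]$. For a constant word, $E_{\mathbf u}$ depends on $\mathbf h$ only through its sum, so the pair is singular. Thus no constant input keeps $\mathcal K_{r,\varepsilon}^{2\rho_0}$ for time $L_0$. For small $\tau$, a solution of Problem 1 keeps this set forever. Its quantizer must therefore give $\Delta_{\max}<L_0$.

Put $g=(D_{\max}-D_{\min})/3$. The delay interval has length at least $3g$, so it contains one of the intervals $[ig,(i+1)g]$ with integer $1\le i\le L_0/g$. Apply Theorem 1 to this finite list, and take the smallest $c$ and $\rho$. For $\tau<\min\{c,\rho\}$ we obtain $\mu<\tau/c$. By (1),
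$$B_{\max}\ge N_{\rm bit}(\mu)/L_0\ge c_2\log(1/\tau).$$

b) Choose $\mu\in[c'\tau/2,c'\tau]$. For large $C_2$ and small $\tau$, (1) gives $\Delta_{\max}+\tau\le\bar h$, and Theorem 2a applies. ∎

Part a) concerns Problem 1 itself, so no choice of symbolic model or synthesis algorithm avoids it. Under the conditions of part b), Theorem 2c shows that one stamp bit makes a fixed bandwidth sufficient for all small $\tau$.

## 6 Random Delays and General Encoders

Theorem 1 uses worst-case delays and convex cells. In this section the hold times are independent and uniform on $I=[a,b]$, where $0<a<b$, and they are not rounded to a lattice. The sensor sends
$$w_k=q_k(x_k,w_0,\dots,w_{k-1})\in\{1,\dots,M\},$$
with arbitrary Borel maps $q_k$. This includes quantizers that zoom according to past messages. Let $t_{\rm exit}=\inf\{t\ge0:(x(t),t)\notin\mathcal K\}$.

**Theorem 3.** Assume (A.1) and (A.2), and let $L$ be as in Lemma 1. There is $C$, depending only on the plant, $\mathcal K$ and $I$, such that every such encoder, causal controller and initial state give
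$$\mathbb E\,t_{\rm exit}\le CM^{2L}.$$

*Proof.* Group the iterations into blocks of $L$. Let $S_j=t_{(j+1)L}-t_{jL}$ and
$$O_j=(w_{jL+1},\dots,w_{(j+1)L},\ x_{(j+1)L}).$$
Let $\mathcal O_j$ be the $\sigma$-algebra generated by $O_0,\dots,O_{j-1}$. The pair $(S_j,O_j)$ is a function of these earlier records and of the fresh hold times of block $j$. It is therefore conditionally independent of $t_{jL}$ given $\mathcal O_j$. By induction,
$$\mathbb E\big[e^{\mathrm i\omega t_{mL}}\mid\mathcal O_m\big]=\prod_{j<m}\chi_j,\qquad\chi_j=\mathbb E\big[e^{\mathrm i\omega S_j}\mid\mathcal O_{j+1}\big].\tag{6}$$

Let $A_j\in\mathcal O_{j+1}$ be the event that the initial state and the word of block $j$ form a pair in $\mathcal P$. We claim that there is $c_3\in\,]0,1]$ such that, for $\eta=c_3M^{-L}$ and all $|\omega|\ge2\pi/T$,
$$\mathbb E\big[\mathbf 1_{A_j}|\chi_j|\ \big|\ \mathcal O_j\big]\le1-\eta^2/5.\tag{7}$$

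Fix the earlier records and write $O_j=(\mathbf w,y)$. Write $\chi_j=|\chi_j|e^{\mathrm i\varphi_{\mathbf w}(y)}$, with Borel functions $\varphi_{\mathbf w}$. The left side of (7) equals the conditional expectation of
$$\mathbf 1_{A_j}\cos\big(\omega S_j-\varphi_{\mathbf w}(y)\big).\tag{8}$$
Let $Z$ be the set of $(y,s)$ such that $\omega s-\varphi_{\mathbf w}(y)$ is within $\eta$ of $2\pi\mathbb Z$ for at least one of the $M^L$ strings $\mathbf w$. By Fubini's theorem,
$$\operatorname{vol}\big(Z\cap(\Omega\times[0,Lb])\big)\le M^L\eta\,(Lb+T)\operatorname{vol}\Omega.$$
For small $c_3$, Lemma 2 applies to $Z$ with $p=\frac12|\mathbf U|^{-L}$. A union bound over input words shows that $A_j\cap\{(y,S_j)\in Z\}$ has conditional probability at most $1/2$. Outside this event, (8) is at most $\cos\eta$. Since $(1+\cos\eta)/2\le1-\eta^2/5$, this proves (7).

Put $A=\bigcap_{j<m}A_j$. Successive conditioning in (6) and (7) gives
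$$\mathbb E\Big[\mathbf 1_A\,\big|\mathbb E[e^{\mathrm i\omega t_{mL}}\mid\mathcal O_m]\big|\Big]\le(1-\eta^2/5)^m.\tag{9}$$

By Lemma 1, each $x$ has a rational time $\theta(x)$ with $(x,\theta(x))\notin\mathcal K^{2\rho}$. Taking the first such rational in a fixed enumeration makes $\theta$ Borel. Choose a real trigonometric polynomial $\psi(t)=\sum_l\psi_le^{2\pi\mathrm ilt/T}$ such that $\psi_0>0$, $\psi\le1$, and $\psi\le0$ at distance at least $\rho$ from $T\mathbb Z$. One is obtained by uniformly approximating a continuous bump and subtracting the approximation error.

Let $G=\{t_{\rm exit}>t_{mL}\}$ and $\Psi=\psi(t_{mL}-\theta(x_{mL}))$. Then $G\subseteq A$, and $\Psi\le0$ on $G$. Since $x_{mL}$ is $\mathcal O_m$-measurable, (9) yields
$$\Pr(A)-\Pr(G)\ \ge\ \mathbb E[\mathbf 1_A\Psi]\ \ge\ \psi_0\Pr(A)-(1-\eta^2/5)^m\sum_{l\ne0}|\psi_l|.$$
Hence $\Pr(G)\le1-\psi_0/2$ for some $m=O(M^{2L})$.

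This estimate is uniform in the initial state, initial time, encoder and controller. It therefore applies, conditionally on the past, to each successive group of $mL$ iterations. We conclude that $\mathbb E\,t_{\rm exit}\le2mLb/\psi_0$. ∎

If (A.3) holds and $b\le\bar h$, the proof of Theorem 2b applies with $\hat h_k$ ranging over $[0,\bar h]$. For large $M$ it gives a causal controller with $t_{\rm exit}=\Omega(M^{1/n})$. Under these assumptions, $\Theta(\log H)$ bits per packet are necessary and sufficient for an expected running time $H$.

## 7 Application to Linear Plants and to Remote Robot Motion

We first verify the assumptions for linear plants.

**Proposition 1.** Let $\dot x=Ax+Bu$, where $A$ has no eigenvalue $2\pi\mathrm il/T$ with $l\in\mathbb Z\setminus\{0\}$. For every finite $\mathbf U$, the tube $\mathcal K_{r,\varepsilon}$ satisfies (A.1) and (A.2) in each of the following cases:

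a) $(A,B)$ is controllable with a single input, and $2\varepsilon<\operatorname{diam}r$;

b) no affine hyperplane is within $\varepsilon$ of every point of $r$.

*Proof.* Assumption (A.1) is immediate. Computing brackets shows that $U'$ is strongly accessible exactly when the $A$-invariant space
$$W=\operatorname{span}\{A^iB(u-u'):i\ge0,\ u,u'\in U'\}$$
is $\mathbb R^n$.

Suppose that a trajectory with inputs in $U'$ keeps the tube forever. Its projection $y$ on $\mathbb R^n/W$ is a bounded solution of an autonomous affine equation. The averages $\frac1m\sum_{j<m}y(t+jT)$ solve the same equation and lie in the projected sections, which are compact and convex. A subsequence converges to a $T$-periodic solution. By the eigenvalue assumption, its Fourier coefficients of non-zero index vanish, so it is constant.

Hence one translate of $W$ meets all sections. In case b), this forces $W=\mathbb R^n$. In case a), $W$ is $\{0\}$ or $\mathbb R^n$, and (A.1) excludes the former. ∎

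The eigenvalue condition recalls the internal model principle [17]. Here the controller has no time base on which to run an oscillator, and the condition says that the plant does not supply one.

For example, take $\dot x=-x+u$, $\mathbf U=\{-3,3\}$, $r(t)=\sin t$ and $\varepsilon=1/2$. The function $V=16(x-\sin t)^2$ verifies (A.3) for $\mathcal K_{r,1/4}$, because $|x|+|\cos t|<3$ there. By Corollary 2, for small $D_{\min}<D_{\max}$ this stable scalar plant needs bandwidth $\Theta(\log(1/\tau))$.

We now consider the single-track vehicle of [1]. Its state $x\in\mathbb R^3$ consists of position and heading, the heading being a real variable. Its inputs are the speed $u_1\ge0$ and the steering angle $|u_2|<\pi/2$. In terms of the rear-axle position $y=(x_1,x_2)-0.5(\cos x_3,\sin x_3)$, the model reads
$$\dot y=v(\cos x_3,\sin x_3),\qquad\dot x_3=\omega,\qquad(v,\omega)=\Big(u_1,\frac{u_1\tan u_2}{1.5}\Big).\tag{10}$$

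**Proposition 2.** For the vehicle (10) with any finite input set:

a) every timetable that satisfies (A.1) satisfies (A.2);

b) let $r$ be a $T$-periodic trajectory whose input $(v_r,\omega_r)$ is continuous and lies in the interior of the convex hull of the available pairs with $v>0$. Then $\mathcal K_{r,\varepsilon}$ satisfies (A.3) for every $\varepsilon>0$.

*Proof.* a) Let a trajectory with inputs in $U'$ keep the timetable forever. Suppose that the pairs $(v,\omega)$ of $U'$ do not span $\mathbb R^2$. Then they are non-negative multiples of one pair. The vehicle either advances along a ray or turns in proportion to the distance travelled. Since the state is bounded, that distance is finite. The state converges, and its limit belongs to all sections, contradicting (A.1).

Thus the pairs span $\mathbb R^2$. The brackets of the fields $F_u$ then generate $(-\sin x_3,\cos x_3,0,0)$ and $(\cos x_3,\sin x_3,0,0)$. Two inputs in $U'$ have different $\omega$, since a common value would be non-zero and $x_3$ would be unbounded. The difference of their fields gives a third independent direction, and any $F_u$ gives the fourth.

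b) Let $(e_1,e_2)$ be the rear-axle error rotated by $-r_3$, and let $e_3=x_3-r_3$. Then
$$\dot e_1=\omega_re_2+v\cos e_3-v_r,\qquad\dot e_2=-\omega_re_1+v\sin e_3,\qquad\dot e_3=\omega-\omega_r.$$
Put $\zeta=e_2+e_3$ and $V_0=e_1^2+e_2^2+\zeta^2$. The choice $v=v_r-e_1$, $\omega=\omega_r+\omega_re_1-(v_r+1)\zeta$ gives
$$\tfrac12\dot V_0=-e_1^2-v_re_2^2-\zeta^2+O(V_0^{3/2}).$$
Since $v_r$ is bounded away from zero, this is negative on $\{V_0=\lambda\}$ for small $\lambda>0$. For such $\lambda$ the chosen pair also lies in the convex hull. As $\dot V_0$ is affine in $(v,\omega)$, some available pair with $v>0$ gives $\dot V_0<0$ as well. Take $\mathbf U_0=\{u:u_1>0\}$ and $V=V_0/\lambda$, with $\lambda$ small enough that $\{V\le1\}\subseteq\mathcal K_{r,\varepsilon}$. ∎

A concrete reference is the figure-eight patrol with $v_r=2$ and $r_3(t)=j_0\sin(2\pi t/60)$, where $j_0\approx2.405$ is the first zero of the Bessel function of order zero. It closes because $\int_0^{60}e^{\mathrm ir_3(t)}dt=0$. Since $|\omega_r|<0.26$, the inputs $u_1\in\{1,3\}$, $u_2=\pm4\pi/15$ of the grid in [1] suffice for part b).

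Fix any bandwidths and any $D_{\min}<D_{\max}$. By Corollary 2a, each accuracy below $\frac12\operatorname{diam}r$ becomes unattainable for this patrol when $\tau$ is small enough. That threshold is the error of a robot parked at the center of the reference's bounding box. With one stamp bit and sufficiently small delays, Theorem 2c attains any prescribed accuracy with a quantizer independent of $\tau$.

## 8 Conclusions

We studied how well a controller without a clock can recover time from quantized measurements of an analytic plant. Under (A.1)–(A.3) and for small uncertain delays, the largest usable quantization step is $\Theta(\max\{\tau,1/H\})$. The lower bound needs only (A.1), (A.2) and a non-degenerate delay interval. It is a limit of the architecture of [1], and under the same conditions as the matching bound a single time-stamp bit removes it.

Our constants come from compactness and are not explicit. We have not determined the optimal exponent in Theorem 3, or characterized the timetables that can be kept when (A.2) fails.

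## Appendix

The first fact is the classical theorem on normal accessibility.

**Lemma 3** ([10, 11]; see [12, Chapter 3, Theorem 1]). Suppose that the Lie algebra generated by a family of smooth vector fields on $\mathbb R^d$ spans $\mathbb R^d$ at $z$. Then there exist members $F_1,\dots,F_m$ of the family and positive times at which the map $(s_1,\dots,s_m)\mapsto e^{s_mF_m}\circ\dots\circ e^{s_1F_1}(z)$ has rank $d$.

Applied to the fields $(f_u,1)$, it shows that if $U'$ is strongly accessible at $x$, then $(x,\mathbf a)$ is regular for some word $\mathbf a$ over $U'$.

The second fact is an instance of the method of conditional probabilities [15].

**Lemma 4.** Let $h_0,h_1,\dots$ be independent and uniform on a finite set. For $k\ge L$, let $G_k$ be an event determined by $h_0,\dots,h_{k-1}$. Suppose that
$$\Pr(G_k\mid h_0,\dots,h_{k-L-1})\le p<(2L)^{-L}$$
for all values of the conditioning variables. Then some sequence avoids every $G_k$.

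*Proof.* Let $\pi_{k,j}=\Pr(G_k\mid h_0,\dots,h_{j-1})$. We choose the terms in order, maintaining
$$\pi_{k,j}\le p\,(2L)^{j-k+L}\qquad\text{for }k-L\le j\le k.$$
For $j=k-L$ this is the hypothesis. The choice of $h_j$ is constrained only by the at most $L$ events with $j<k\le j+L$. For each of them, $\pi_{k,j}$ is the mean of $\pi_{k,j+1}$ over $h_j$. By Markov's inequality, at most a fraction $1/(2L)$ of the values violate the next bound. Some value therefore satisfies all the bounds. Finally, $\pi_{k,k}$ is $0$ or $1$ and is at most $p(2L)^L<1$, so $G_k$ does not occur. ∎
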